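\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\err}{\mathrm{err}}
\newcommand{\mse}{\mathrm{mse}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{Optimal scaling laws for hierarchical multi-index models\\ at finite size and at every noise level}
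\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal rates for learning a hierarchical multi-index target with $m\le d/2$ features from $n=\alpha d$ Gaussian samples. The bounds are non-asymptotic, contain no logarithmic factors, and hold for arbitrary feature strengths and every noise variance $\Delta\ge0$. They cover each individual feature as well as the prediction risk. For smooth non-quadratic links and strengths $k^{-\gamma}$ with $\gamma>1/2$, feature $k$ is recovered at $\alpha\asymp k+\Delta k^{2\gamma}$, and the optimal error for $\alpha\ll m$ is of order $\alpha^{1-2\gamma}+(\Delta/\alpha)^{1-1/(2\gamma)}$. The law of Defilippis, Krzakala, Loureiro and Maillard, proved for fixed noise and fixed width as $d\to\infty$, is thus the slower of two branches. The main step is to prove that the other features obscure a given one as label noise would, even when the labels are exact. At fixed width, and for even links with a non-zero second Hermite coefficient, we attain the faster branch in polynomial time by iterating a spectral method on residuals.
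\end{abstract}

\section{Introduction}

A target built from many features of decreasing strength is learned gradually, strong features first. \emph{With a given number of samples, what prevents the next feature from being learned?}

Defilippis, Krzakala, Loureiro and Maillard \cite{DKLM} answered this question for noisy hierarchical multi-index models $y=\sum_{k\le m}a_kg_k(\ip{w_k}{x})+\sqrt\Delta\,\xi$. For $a_k\asymp k^{-\gamma}$ with $\gamma>1/2$, their main theorem \cite[Theorem 3.2]{DKLM} gives a Bayes error of order $\min\{\alpha^{-1+1/(2\gamma)},m/\alpha\}$ for feature recovery. It concerns the limit $d\to\infty$ with $m$ and $\alpha=n/d$ fixed. It treats $\Delta>0$ as a constant, and it requires even links with a non-zero second Hermite coefficient. The Bayes prediction risk is left open \cite[Remark 3.10]{DKLM}.

Their lower bound reveals all features but one to the learner, so label noise is the only obstacle it can detect. We show that the features not yet learned are a second obstacle, and that the two together determine the rates. Our \textbf{main contributions} are:

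\begin{itemize}
\item[(i)] \textbf{A finite-size law for each feature and for prediction.} Let $\tau(s)=\sum_{k>s}a_k^2$. Up to constant factors in the error and in $\alpha$, the optimal error on feature $k$ is
\[
\min\Big\{1,\ \frac{\Delta+\tau(\alpha)}{\alpha a_k^2}\Big\},
\]
and the Bayes and minimax prediction risks are the sum of these errors weighted by $a_k^2$. The upper bounds have an exponentially small remainder. This holds for all $m\le d/2$, $n\ge d$ and $\Delta\ge0$, with no condition on parity or on the second Hermite coefficient (Theorem~\ref{thm:main}).
\item[(ii)] \textbf{A faster branch at low noise.} While $\alpha\ll m$, the error decays with exponent $2\gamma-1$ until $\alpha\asymp\Delta^{-1/(2\gamma-1)}$, and only then with the exponent $1-1/(2\gamma)$ of \cite{DKLM} (Corollary~\ref{cor:rates}). In the limit taken in \cite{DKLM}, the same holds for their MMSE (Theorem~\ref{thm:mmse}).
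\item[(iii)] \textbf{An efficient algorithm.} In that limit, a residual spectral iteration attains both branches for even links with a non-zero second Hermite coefficient (Theorem~\ref{thm:alg}).
\item[(iv)] \textbf{An exception.} The quadratic link obeys the prediction law, but at extensive width it violates the feature recovery law once $n\gg d^{1+\gamma}$ (Proposition~\ref{prop:quad}).
\end{itemize}

\paragraph{Further related works ---}
The closest later work is by Nguyen and Barbier \cite{NB}. For $m\asymp d$ and a vanishing second Hermite coefficient, they use a heuristic cavity argument to derive equations for the Bayes risk $\varepsilon$, in which feature $k$ has signal-to-noise ratio $\alpha a_k^2/(\Delta+\varepsilon)$. The form of our law, including the low-noise exponent, can be read from those equations. We prove it up to constants, and do not prove their sharp constants. Unlearned directions also play the role of noise in the analysis of committee machines in \cite{NSE}, whose information-theoretic part rests on a symmetry ansatz. That paper proves, for one index and weak signal, that the order of the statistical threshold does not depend on the noise sensitivity exponent. Scaling laws for quadratic networks are derived in \cite{Quad}, for SGD in \cite{Ren,BEVW}, and for compositional targets in \cite{WZ}. A noiseless-to-noisy crossover is known in kernel regression \cite{Cui}.

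Our lower bound is of van Trees type \cite{GL}. Without noise there is no likelihood to differentiate, and we use instead a vector field along which all labels stay constant. Bounding Fisher information through vector fields is an idea from Malliavin calculus and from \cite{BBN}. The work here is to obtain the right order uniformly in $m$, $n$ and $d$. The upper bound combines local entropy \cite{Birge}, median-of-means tournaments \cite{LM}, and the gap-free stability of orthogonal tensor decompositions due to Auddy and Yuan \cite{AY}. Spectral steps on residuals appear in the filtered PCA of \cite{CKM}.

\section{Setting}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for the $L^q$ norm, which for functions is taken under the standard Gaussian measure. The $h_\ell$ are the orthonormal Hermite polynomials. A \emph{frame} is an orthonormal family of vectors.

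\begin{definition}[Hierarchical multi-index model]\label{def:model}
Let $d\ge100$, $1\le m\le d/2$, $\alpha=n/d\ge1$ and $\Delta\ge0$. Let $a_1\ge\dots\ge a_m>0$ with $\sum_ka_k^2=1$, and let $W=(w_1,\dots,w_m)$ be a uniformly random frame in $\R^d$. The dataset $\cD$ consists of the $n$ pairs $(x_i,y_i)$, where
\[
y_i=f_\star(x_i)+\sqrt\Delta\,\xi_i,\qquad f_\star(x)=\sum_{k=1}^ma_kg_k(\ip{w_k}{x}),
\]
and $x_i\sim N(0,I_d)$, $\xi_i\sim N(0,1)$ are independent. The model is \emph{scale-free} if $a_k\asymp k^{-\gamma}$ with $\gamma>1/2$, or $a_k\asymp m^{\gamma-1/2}k^{-\gamma}$ with $0\le\gamma<1/2$.
\end{definition}

After rescaling $x$ and $w_k$, this is the model of \cite{DKLM}, with no limit taken. Put $c_{k\ell}=\E[g_k(z)h_\ell(z)]$ for $z\sim N(0,1)$, and $\bar g_k=g_k-c_{k1}h_1$. Fix $L\ge1$. Unless stated otherwise, constants $c,C>0$ and those implicit in $\asymp$ depend only on $L$. In statements about scale-free models they may also depend on $\gamma$ and on the constants in the power law.

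\begin{assumption}
Condition (H1) is always in force. The others are invoked when needed. Each is required for all $j,k\le m$.
\begin{itemize}
\item[(H1)] $g_k$ is centered and locally absolutely continuous, $\|g_k\|_4\le L$, $\|g_k'\|_2\le L$, and $\sum_{\ell\ge2}c_{k\ell}^2\ge L^{-2}$.
\item[(H2)] $\sum_{\ell\ge3}c_{k\ell}^2\ge L^{-2}$.
\item[(H3)] $\|g_k'\|_4\le L$, and $\|h\|_4\le L\|h\|_2$ whenever $h(z)=s\bar g_k(z)+t\bar g_j(\pm z)$ with $s,t\in\R$.
\item[(H4)] $g_k\in C^2$, $|g_k'(z)|+|g_k''(z)|\le L(1+|z|)^L$, and $\sup_u\Pb(|g_k'(z)-u|\le t)\le Lt^{1/L}$ for $t>0$.
\end{itemize}
\end{assumption}

\begin{remark}
The second part of (H3) holds whenever the links lie in a fixed finite-dimensional space. All four conditions hold, after centering, for links chosen from a fixed finite list made of polynomials of degree at least three, tanh, softplus and GELU. ReLU and $|z|$ satisfy (H1)--(H3).
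\end{remark}

\begin{definition}[Errors]
For a frame $\hat W=(\hat w_1,\dots,\hat w_m)$, let $\err_k(\hat W)=1-\max_i\ip{\hat w_i}{w_k}^2$. With infima over frame-valued estimators $\hat W(\cD)$ and arbitrary predictors $\hat f(\cD)$, set
\begin{gather*}
\mse_k=\inf_{\hat W}\E\,\err_k(\hat W),\qquad \cR=\inf_{\hat f}\E\|\hat f-f_\star\|_2^2,\\
\mathrm{MSE}=\inf_{\hat W}\E\min_{\pi\in\mathfrak S_m}\sum_ka_k^2\|\hat w_{\pi(k)}\hat w_{\pi(k)}^\top-w_kw_k^\top\|_F^2 .
\end{gather*}
The \emph{recovery threshold} $\alpha_k$ is the least $n/d\ge1$ for which $\mse_k\le1/2$.
\end{definition}

Pairs with squared overlap above $1/2$ form a partial matching. The minimum over $\pi$ therefore lies between $2$ and $4$ times $\sum_ka_k^2\err_k(\hat W)$.

\section{Main results}

We first give the finite-size law and its consequences for scale-free models. We then turn to the proportional limit, to efficient estimation, and to the quadratic link. The rates are expressed through
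\[
\tau(s)=\sum_{k>s}a_k^2,\qquad \nu(s)=\frac{\Delta+\tau(s)}{s},\qquad \Phi(t)=\sum_{k=1}^m\min\{a_k^2,t\}.
\]

\subsection{Optimal rates for feature recovery and prediction}

\begin{theorem}[Finite-size law]\label{thm:main}
In the setting of Definition~\ref{def:model}:
\begin{itemize}
\item[(a)] Under (H4), for every $k$,
\[
\mse_k\ge c\min\{1,\nu(C\alpha)/a_k^2\},\qquad \cR\ge c\,\Phi(\nu(C\alpha)).
\]
Under (H1) alone, the same bounds hold with $\Delta/\alpha$ in place of $\nu(C\alpha)$.
\item[(b)] Under (H2) and (H3), there are estimators such that, for every fixed frame $W$ and every $k$,
\[
\E\,\err_k(\hat W)\le C\min\{1,(\nu(c\alpha)+e^{-cn})/a_k^2\},\qquad
\E\|\hat f-f_\star\|_2^2\le C\,\Phi(\nu(c\alpha))+Ce^{-cn}.
\]
The second bound also holds if all links are polynomials of degree two.
\item[(c)] If $\Delta\ge1/L$, then (H2) suffices for $\mse_k\asymp\min\{1,\Delta/(\alpha a_k^2)\}$. One estimator attains this for all $k$ without knowing the links, the $a_k$ or $\Delta$.
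\item[(d)] Under (H2)--(H4), if $a_k\ge e^{-Lkd}$, then
\[
\alpha_k\asymp k+\frac{\Delta+\tau(k)}{a_k^2}.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Since (a) is an average over $W$ and (b) is uniform in $W$, the bounds apply to the minimax errors too.

\begin{corollary}[Optimal scaling laws]\label{cor:rates}
For a scale-free model with (H2)--(H4) and $0\le\Delta\le L$, both $\mathrm{MSE}$ and $\cR$ are of order
\[
\begin{cases}
\alpha^{1-2\gamma}+(\Delta/\alpha)^{1-1/(2\gamma)},&\gamma>1/2,\ \alpha\le cm,\\
\min\{(\Delta/\alpha)^{1-1/(2\gamma)},\ \Delta m/\alpha\},&\gamma>1/2,\ \alpha\ge Cm\text{ or }\Delta\ge\alpha^{1-2\gamma},\\
1,&\gamma<1/2,\ \alpha\le cm,\\
\Delta m/\alpha,&\gamma<1/2,\ \alpha\ge Cm,
\end{cases}
\]
with an additional $Ce^{-cn}$ in the upper bounds of the second and fourth lines. Moreover, $\alpha_k\asymp k+\Delta k^{2\gamma}$ for $\gamma>1/2$, and $\alpha_k\asymp k^{2\gamma}m^{1-2\gamma}$ for $\gamma<1/2$.
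\end{corollary}

For $\Delta\asymp1$ these are the four rates of \cite[Theorem 3.2]{DKLM}, now at finite size and also for prediction. For $\Delta=0$ and $\gamma>1/2$, the exponent in the first line is larger by a factor $2\gamma$.

\subsection{The MMSE in the proportional limit}

The quantity studied in \cite[Theorem 3.2]{DKLM} also requires assigning each direction its index:
\[
\mmse_k=\E\big\|\E[w_kw_k^\top\mid\cD]-w_kw_k^\top\big\|_F^2,\qquad \mathrm{MMSE}=\sum_ka_k^2\,\mmse_k .
\]
Call the features \emph{distinguishable} if, for $j\ne k$, neither of the functions $a_kg_k(z)-a_jg_j(\pm z)$ is affine. The \emph{proportional limit} is $d\to\infty$, $n/d\to\alpha$, with $m$, $\Delta$, the $a_k$ and the links fixed.

\begin{theorem}\label{thm:mmse}
For distinguishable features, the following bounds hold for all limit points in the proportional limit.
\begin{itemize}
\item[(a)] If $\Delta\ge1/L$, then under (H1) alone, $\mmse_k\asymp\min\{1,\Delta/(\alpha a_k^2)\}$ and $\mathrm{MMSE}\asymp\cR\asymp\Phi(\Delta/\alpha)$.
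\item[(b)] If (H2)--(H4) hold, or all links have degree two, then for every $\Delta\ge0$,
\[
c\min\{1,\nu(C\alpha)/a_k^2\}\le\mmse_k\le C\min\{1,\nu(c\alpha)/a_k^2\}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Part (a) confirms the expectation in \cite[Section 3.4]{DKLM} that the statistical rates do not depend on the noise sensitivity exponent. It also gives the order of the Bayes risk. It has two hypotheses that are not listed for their Theorem 3.2. One is $\|g_k'\|_2\le L$, which they assume for their prediction result. The other is distinguishability, which excludes pairs of features whose indices no estimator can identify, such as two with $a_jg_j=a_kg_k$.
\end{remark}

\subsection{A residual spectral algorithm}

Write $\mathcal H_2(x)=(xx^\top-I_d)/\sqrt2$, and let $[r]_M$ be $r$ clipped to $[-M,M]$.

\begin{definition}[Residual spectral iteration]\label{def:alg}
Let $T=\lfloor\log_2(n/d)\rfloor-1$, $s_t=2^{t-1}$, $\sigma_t^2=B(\Delta+s_t^{1-2\gamma})$ and $f_0=0$. For $t=1,\dots,T$, take two fresh batches of $s_td$ samples.
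\begin{enumerate}
\item On the first batch, compute
\[
\hat S_t=\E_x[f_{t-1}(x)\mathcal H_2(x)]+\frac1{s_td}\sum_i[y_i-f_{t-1}(x_i)]_{\sigma_t\sqrt{s_t}}\,\mathcal H_2(x_i).
\]
Let $V_t$ consist of the eigenvectors whose eigenvalues exceed $C_2\sigma_t/\sqrt{s_t}$ in modulus, keeping at most $m$.
\item On the second batch, regress $y$ on $V_t^\top x$ by averaging over the cells of a fixed finite partition into boxes. Call the result $f_t$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:alg}
Let the links be even, with $|c_{k2}|\ge1/L$ and $\|g_k'\|_4\le L$. Let $a_k\le Lk^{-\gamma}$ with $\gamma>1/2$, and $\alpha>4$. For suitable constants $B,C_2$ and fine enough partitions, all independent of $d$,
\[
\|f_T-f_\star\|_2^2\le C\,\Phi(\Delta/\alpha+\alpha^{-2\gamma})
\]
with probability tending to one in the proportional limit. Here $C$ depends only on $L$ and $\gamma$. The algorithm uses $O(nd^2)$ arithmetic operations and $T$ eigendecompositions.
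\end{theorem}

For scale-free models satisfying (H4), this matches the lower bound whenever $\alpha\le cm$ or $\Delta\ge\alpha^{1-2\gamma}$.

\subsection{The quadratic link}

Condition (H2) cannot be removed from the feature recovery bounds at finite size.

\begin{proposition}\label{prop:quad}
Let $g_k=h_2$, $a_k\propto k^{-\gamma}$ with $\gamma>1/2$, and $\Delta=1$. Then $\mse_k\ge c\min\{1,k^{2\gamma+2}/n\}$ for $k\le m-6$. In particular, for $m=\lfloor d/2\rfloor$ and $d^{\gamma+1}\ll n\le d^{2\gamma+1}$,
\[
\mathrm{MSE}\ge c\,n^{-(2\gamma-1)/(2\gamma+2)}\gg\alpha^{-1+1/(2\gamma)}\asymp\cR .
\]
\end{proposition}

\section{Conclusion and limitations}

Feature recovery and prediction are both governed by the effective noise $\Delta+\tau(\alpha)$, from a single index up to extensive width. Its two terms produce the two branches of the scaling law.

Our bounds hold up to constants, including a constant rescaling of $\alpha$. They do not resolve the window $\alpha\asymp m$ at very small noise. Our thresholds refer to error $1/2$, whereas those of \cite{DKLM} refer to a non-vanishing overlap. The term $\tau$ in the lower bound needs (H4), so for ReLU and $|z|$ we prove that the faster branch is achievable but not that it is optimal. The estimators of Theorem~\ref{thm:main} are not efficient, and Theorem~\ref{thm:alg} is restricted to fixed width.

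\appendix

\section{Proofs of Theorem~\ref{thm:main}, Corollary~\ref{cor:rates} and Proposition~\ref{prop:quad}}\label{app:main}

Put $b_{k\ell}=a_kc_{k\ell}$. Since $\sum_\ell\ell c_{k\ell}^2=\|g_k'\|_2^2\le L^2$, there are $D=D(L)$ and degrees $2\le\ell_k\le D$ with $|b_{k\ell_k}|\ge ca_k$. Under (H2) we take $\ell_k\ge3$. For martingale differences $X_i$ and $q\ge2$, the inequalities of Burkholder and Minkowski give
\begin{equation}\label{eq:burk}
\Big\|\sum_iX_i\Big\|_q^2\le C_q\sum_i\|X_i\|_q^2 .
\end{equation}

\subsection{Lower bound}

Complete $W$ to a Haar-distributed basis $w_1,\dots,w_d$. The coordinates $z_{ik}=\ip{w_k}{x_i}$ are i.i.d.\ standard Gaussian. Let $\partial_{kl}$ be the derivative along the rotation with $\partial_{kl}w_k=w_l$ and $\partial_{kl}w_l=-w_k$, with the other basis vectors and all $x_i,\xi_i$ fixed. For a Lipschitz field $\cU=\sum u_{kl}\partial_{kl}$ on the orthogonal group, put $\dv\cU=\sum\partial_{kl}u_{kl}$. Haar invariance gives $\E[\cU F]=-\E[F\dv\cU]$.

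Fix disjoint sets $I,I'\subset\{m+1,\dots,d\}$ of size $p=\lfloor d/4\rfloor\ge25$. The following proposition, proved in Appendix~\ref{app:fields}, is the key estimate. It moves any one label, leaving the others fixed, without using feature $j$.

\begin{proposition}\label{prop:fields}
Assume (H4). There is $C_0$ with the following property. Suppose $\tau(C_0\alpha)>0$, fix $j\le m$, and let $A=[m]\setminus\{j\}$. Then there are $\chi\in[0,1]$ and fields $\cU_i=\sum_{k\in A,\,q\in I'}u^i_{kq}\partial_{kq}$, $i\le n$, such that $\chi$ and the $u^i_{kq}$ are locally Lipschitz functions of $(z_{i'k})_{i'\le n,\,k\in A\cup I'}$, and
\[
\cU_i\,y_{i'}=\chi\,\delta_{ii'},\qquad \E\chi\ge0.99,\qquad \sum_{i=1}^n\E(\dv\cU_i)^2\le\frac{Cn}{\tau(C_0\alpha)} .
\]
\end{proposition}

Let $\Delta_{\rm eff}=\Delta+\tau(C_0\alpha)$ under (H4), and $\Delta_{\rm eff}=\Delta$ otherwise. We may assume $\Delta_{\rm eff}>0$.

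\begin{lemma}\label{lem:score}
For each $j\le m$ there are random variables $\chi\in[0,1]$ and $(S_l)_{l\in I}$ with $\E\chi\ge0.99$ and $\E S_l^2\le p\lambda_j$, where $\lambda_j=C\alpha a_j^2/\Delta_{\rm eff}$, such that
\begin{equation}\label{eq:ibp}
\E[\chi\,\theta\,\partial_{jl}\psi]=-\E[\theta\,\psi\,S_l]
\end{equation}
for every square-integrable $\theta=\theta(\cD)$ and every polynomial $\psi$ in $(w_j,w_l)$.
\end{lemma}

\begin{proof}
By density we may take $\theta$ smooth and compactly supported. Put $v_{il}=\partial_{jl}y_i=a_jg_j'(z_{ij})z_{il}$. These variables are centered and independent over $i$, with variance at most $L^2a_j^2$. We give two constructions and keep the better one.

If $\Delta>0$, take $\chi=1$ and $S_l=\sum_iv_{il}\xi_i/\sqrt\Delta$. Then \eqref{eq:ibp} follows from $\E\,\partial_{jl}(\theta\psi)=0$ and Gaussian integration by parts in $\xi$. Also $\E S_l^2\le nL^2a_j^2/\Delta$.

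If (H4) holds and $\tau(C_0\alpha)>0$, let $\mathcal V=\chi\partial_{jl}-\sum_iv_{il}\cU_i$. Then $\mathcal Vy_i=0$ for all $i$, so $\mathcal V\theta=0$. The fields $\cU_i$ fix $w_j$ and $w_l$, and $\partial_{jl}\chi=0$. Hence $\mathcal V(\theta\psi)=\chi\theta\,\partial_{jl}\psi$, and \eqref{eq:ibp} holds with $S_l=\dv\mathcal V=-\sum_iv_{il}\dv\cU_i$. The $\dv\cU_i$ depend only on coordinates in $A\cup I'$, so they are independent of $(v_{il})_i$. Thus $\E S_l^2\le Cna_j^2/\tau(C_0\alpha)$.
\end{proof}

\paragraph{Feature recovery.} For an estimator $\hat W$, put $q_i=\ip{\hat w_i}{w_j}$, $t=\sum_iq_i^4$ and $F_l=\sum_iq_i^3\ip{\hat w_i}{w_l}$. With $\hat W$ held fixed, $\partial_{jl}F_l=3\sum_iq_i^2\ip{\hat w_i}{w_l}^2-t$. Bessel's inequality gives
\[
\sum_{l\in I}\sum_iq_i^2\ip{\hat w_i}{w_l}^2\le1,\qquad \sum_{l\in I}F_l^2\le\sum_iq_i^6-t^2\le t(1-t).
\]
Each $F_l$ is a finite sum of products $\theta\psi$. Averaging \eqref{eq:ibp} over $l$ and using Cauchy--Schwarz,
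\begin{equation}\label{eq:vt}
\E[\chi t]\le3/p+\big(\lambda_j\E[t(1-t)]\big)^{1/2}.
\end{equation}
Let $\bar e=\E\,\err_j(\hat W)$. Since $t\ge(1-\err_j)^2\ge1-2\err_j$, for any $p\ge6$ we obtain $0.49\le2\bar e+\sqrt{2\lambda_j\bar e}$. Hence $\bar e\ge c\min\{1,1/\lambda_j\}$, which is the first bound in (a). If $\lambda_j\le1/25$, then \eqref{eq:vt} with $p\ge25$ gives $\E t\le0.23$. As $1-\bar e\le\sqrt{\E t}$,
\begin{equation}\label{eq:half}
\lambda_j\le1/25\quad\Longrightarrow\quad\mse_j>1/2 .
\end{equation}

\paragraph{Prediction.} Let $\hat f=\E[f_\star\mid\cD]$ and $e=\hat f-f_\star$. For a test point $x$, write $z_k=\ip{w_k}{x}$. With $\ell=\ell_j$, define
\[
\psi_{jl}=h_{\ell-1}(z_j)z_l,\qquad
\zeta_j=-\frac1p\sum_{l\in I}\partial_{jl}\psi_{jl}=\sqrt\ell\,h_\ell(z_j)-\sqrt{\ell-1}\,h_{\ell-2}(z_j)\,\frac1p\sum_{l\in I}(z_l^2-1).
\]
In $L^2$ of the test point, $\ip{f_\star}{\psi_{jl}}=0$ and $\ip{f_\star}{\zeta_j}=\sqrt\ell\,b_{j\ell}$. Apply \eqref{eq:ibp} to $\ip{\hat f}{\psi_{jl}}$, again a finite sum of products $\theta\psi$, and average over $l$. This gives
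\[
ca_j\le\big(\E\ip{e}{\zeta_j}^2\big)^{1/2}+\Big(\lambda_j\sum_{l\in I}\E\ip{e}{\psi_{jl}}^2\Big)^{1/2}.
\]
Therefore $\E\ip{e}{\zeta_j}^2+\sum_l\E\ip{e}{\psi_{jl}}^2\ge c\min\{a_j^2,\Delta_{\rm eff}/\alpha\}$. Now sum over $j$. The $\psi_{jl}$ are orthonormal, and so are the $h_{\ell_j}(z_j)$. The second term of $\zeta_j$ has squared norm at most $2D/p$, and $m\le3p$. The left side thus sums to at most $C\,\E\|e\|_2^2$. So $\cR\ge c\,\Phi(\Delta_{\rm eff}/\alpha)$, which completes (a).

\subsection{Upper bound}

We build a pilot predictor, and then estimate the frame from its residuals on fresh data. Splitting the sample changes only constants. For $\alpha$ below any fixed constant the upper bounds are trivial, because $\nu(s)\ge1$ for $s<1$. We therefore take $\alpha$ large.

For $1\le K\le m$ and a frame $V=(v_1,\dots,v_K)$, let $F_V(x)=\sum_{k\le K}a_k\bar g_k(\ip{v_k}{x})$.

\begin{lemma}\label{lem:geom}
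Let $V,V'$ be frames in any dimension. If $\|g_k'\|_4\le L$ for all $k$, then
\begin{equation}\label{eq:lip}
\|F_V-F_{V'}\|_4^2\le C\sum_ka_k^2|v_k-v_k'|^2,
\end{equation}
and the same holds for sums over any subset of the indices. Under (H2),
\begin{equation}\label{eq:stab}
\sum_ka_k^2\big(1-\max_j\ip{v_k}{v_j'}^2\big)\le L^2\|F_V-F_{V'}\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $e_k=v_k'-v_k$. In twice the dimension, set $v_k(t)=(v_k+\sin^2t\,e_k,\ \sin t\cos t\,e_k)$ for $0\le t\le\pi/2$. Expanding inner products shows that this is a path of frames from $V$ to $V'$, with $|\dot v_k|=|e_k|$. Complete $V(t)$ to a basis with coordinates $z_l$. Then
\[
\frac{d}{dt}F_{V(t)}=\sum_k\sum_{l\ne k}a_k\Omega_{kl}\,\bar g_k'(z_k)z_l,\qquad \sum_l\Omega_{kl}^2=|e_k|^2,\qquad \E\bar g_k'(z_k)=0 .
\]
The terms with $l<k$ form a martingale indexed by $k$, and those with $l>k$ form one indexed by $l$. Apply \eqref{eq:burk} to the outer and then to the inner sum in each. Integrating in $t$ gives \eqref{eq:lip}.

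Let $Q_{kj}=\ip{v_k}{v_j'}$. The degree-$\ell$ Hermite component of $F_{V'}$ lies in the span of the orthonormal functions $h_\ell(\ip{v_j'}{x})$. For $\ell\ge3$, the squared distance from the degree-$\ell$ component of $F_V$ to this span is
\[
\sum_kb_{k\ell}^2-\sum_j\Big(\sum_kb_{k\ell}Q_{kj}^\ell\Big)^2\ge\sum_kb_{k\ell}^2\Big(1-\sum_jQ_{kj}^{2\ell-2}\Big)\ge\sum_kb_{k\ell}^2\big(1-\max_jQ_{kj}^2\big).
\]
Here we used Cauchy--Schwarz and that the rows and columns of $Q$ have norm at most one. Summing over $\ell\ge3$ gives \eqref{eq:stab}.
\end{proof}

\begin{lemma}\label{lem:class}
Assume (H2) and (H3), or that all links have degree two. Let $\cF=\{F_V+\ip{v_0}{\cdot}:V\text{ a frame},\ |v_0|\le L\}$, with the $L^2$ metric. Then:
\begin{itemize}
\item[(i)] $\|u-u'\|_4\le C\|u-u'\|_2$ for all $u,u'\in\cF$;
\item[(ii)] for every $r>0$, an $r/8$-separated subset of a ball of radius $10r$ in $\cF$ has at most $e^{CKd}$ points.
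\end{itemize}
\end{lemma}

\begin{proof}
Linear functions are orthogonal to every $F_V$ and satisfy (i). So for (i) it suffices to consider $F_V-F_{V'}$, with $L^2$ norm $\rho$. Match $k$ with $j$ if $Q_{kj}^2>1/2$, and let $s$ be the sign of $Q_{kj}$. Use \eqref{eq:stab} in both directions. Deleting all unmatched terms then changes $F_V-F_{V'}$ by at most $C\rho$ in $L^4$, by \eqref{eq:burk}. So does replacing each matched $v_j'$ by $sv_k$, by \eqref{eq:lip}. What remains is the sum of the independent centered variables $a_k\bar g_k(z_k)-a_j\bar g_j(sz_k)$, where $z_k=\ip{v_k}{x}$, and it has $L^2$ norm at most $C\rho$. By (H3) and \eqref{eq:burk}, its $L^4$ norm is at most $C\rho$ too.

For (ii), let the ball have center $F_{V'}+\ip{v_0'}{\cdot}$. By \eqref{eq:stab}, for each of its points there are a map $\pi:[K]\to[K]$ and signs $s_k$ with
\[
|v_0-v_0'|^2+\sum_ka_k^2|v_k-s_kv'_{\pi(k)}|^2\le Cr^2 .
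\]
There are $(2K)^K\le e^{Kd}$ choices of $(\pi,s)$. For each, the vectors $(v_0,a_1v_1,\dots,a_Kv_K)$ lie in a ball of radius $Cr$ in $\R^{(K+1)d}$, and are $cr$-separated by \eqref{eq:lip}. A volume comparison proves (ii).

For links of degree two, (i) is Gaussian hypercontractivity. Differences have quadratic parts of rank at most $2K$. So (ii) follows from \cite[Lemma 3.1]{CP}: the $d\times d$ matrices of rank at most $q$ and unit Frobenius norm have an $\epsilon$-net of size $(9/\epsilon)^{(2d+1)q}$.
\end{proof}

\begin{lemma}[Pilot]\label{lem:pilot}
Under the hypotheses of Lemma~\ref{lem:class}, there is an estimator with $\E\|\tilde f-f_\star\|_4^2\le C\Phi(\nu(c\alpha))+Ce^{-cn}$ for every $W$.
\end{lemma}

\begin{proof}
Let $s=c_1\alpha$ with $c_1$ small, and let $K$ be the number of $k$ with $a_k^2>\nu(s)$. At most $s$ such indices exceed $s$, so $K\le2s$. Moreover,
\[
\Phi(\nu(s))=K\nu(s)+\tau(K)\ge\Delta K/\alpha+\tau(K).
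\]
If $K=0$, output zero. Otherwise put $f^\circ=f_\star-\sum_{k>K}a_k\bar g_k(\ip{w_k}{\cdot})$. Then $f^\circ\in\cF$ and $\|f_\star-f^\circ\|_4^2\le C\tau(K)$.

Set $r_t=4L2^{-t}$ and $r_*^2=C_1(\tau(K)+\Delta K/\alpha)+e^{-n}$, with $C_1$ large. Let $\mathcal N_t$ be a maximal $r_t/8$-separated subset of $\cF$. Start from any $f_0\in\cF$. For each $t\ge1$ with $r_t\ge r_*$, divide the same sample into blocks of size $\lceil C(1+\Delta/r_t^2)\rceil$. Say that $u$ \emph{beats} $v$ if its squared loss is strictly smaller on a strict majority of blocks. The \emph{candidates} are the points of $\mathcal N_t$ within $5r_t$ of $f_{t-1}$. Let $f_t$ be a candidate that beats all candidates at distance at least $r_t$ from it, or any candidate if there is none. The output $\tilde f$ is the last $f_t$.

Fix $u=u_t\in\mathcal N_t$ within $r_t/8$ of $f^\circ$. Then $\|u-f_\star\|_2\le r_t/4$ and $\|u-f_\star\|_4\le Cr_t$. If $v\in\cF$ and $\rho=\|u-v\|_2\ge r_t$, the variable
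\[
(y-v)^2-(y-u)^2=(u-v)^2+2(u-v)(y-u)
\]
has mean at least $\rho^2/2$. By Lemma~\ref{lem:class}(i), its variance is at most $C\rho^2(\rho^2+\Delta)$. By Chebyshev's inequality, $u$ wins each block with probability at least $3/4$. Let $\mathcal E_t$ be the event that $u_t$ beats every $v\in\mathcal N_t$ with $r_t\le\|v-u_t\|_2\le10r_t$. Hoeffding's inequality and Lemma~\ref{lem:class}(ii) give
\[
\Pb(\mathcal E_t^c)\le\exp\big(CKd-2cn\min\{1,r_t^2/\Delta\}\big)\le\exp\big(-cn\min\{1,r_t^2/\Delta\}\big),
\]
for $c_1$ small and $C_1$ large. The minimum is read as $1$ if $\Delta=0$.

Suppose $\|f_{t-1}-f^\circ\|_2\le4r_t$, which holds for $t=1$. Then $u_t$ is a candidate. On $\mathcal E_t$ it meets the selection rule, hence so does $f_t$. Two points cannot beat each other, so $\|f_t-u_t\|_2<r_t$ and $\|f_t-f^\circ\|_2\le4r_{t+1}$. If every $\mathcal E_t$ holds, the final error is thus at most $4r_*$. If the first failure is at step $t$, it is at most $4r_t+\sum_{t'\ge t}5r_{t'}=14r_t$. Summing over the dyadic scales,
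\[
\E\|\tilde f-f^\circ\|_2^2\le C(r_*^2+e^{-cn}+\Delta/n).
\]
Lemma~\ref{lem:class}(i) converts this into the $L^4$ bound.
\end{proof}

Let $\mathcal H_\ell(x)$ be the symmetric tensor with $\mathcal H_\ell(x)(u,\dots,u)=h_\ell(\ip ux)$ for unit $u$. Then
\[
T_\ell:=\E[y\,\mathcal H_\ell(x)\mid W]=\sum_kb_{k\ell}w_k^{\otimes\ell}.
\]
The second bound in the next lemma is a perturbation bound of the kind proved in \cite{AY}. We include a short proof.

\begin{lemma}[Frame]\label{lem:frame}
Fix $W$ and a function $\tilde f$, and let $\sigma=\|y-\tilde f(x)\|_4$. From $\tilde f$ and $n\ge Cd$ fresh samples one can compute a frame $\hat W$ with the following property. Let $\Pi^\perp$ project onto its orthogonal complement. There is a random $\epsilon$ with $\E\epsilon^2\le C\sigma^2/\alpha$ such that, for all $k$,
\[
|b_{k\ell}|\,|\Pi^\perp w_k|\le\epsilon\quad(2\le\ell\le D),\qquad |b_{k\ell}|\,\err_k(\hat W)^{1/2}\le2\epsilon\quad(3\le\ell\le D).
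\]
\end{lemma}

\begin{proof}
By Banach's theorem \cite{Banach}, the multilinear operator norm of a symmetric tensor $T$ equals $\sup_{|u|=1}|T(u,\dots,u)|$. For orders at most $D$, it is therefore at most twice the maximum over a $1/(2D)$-net of the sphere. Choose $N\asymp d$ so that there are at most $e^N$ pairs $(\ell,u)$ with $2\le\ell\le D$ and $u$ in the net.

Estimate $T_\ell(u,\dots,u)$ by $\E_x[\tilde f(x)h_\ell(\ip ux)]$ plus the median of $N$ block means of $(y-\tilde f(x))h_\ell(\ip ux)$. Each block mean has variance at most $C\sigma^2/\alpha$. The largest error $\epsilon_0$ therefore satisfies
\[
\Pb(\epsilon_0>t\sigma/\sqrt\alpha)\le e^N2^N(C/t^2)^{N/2},
\]
so $\E\epsilon_0^2\le C\sigma^2/\alpha$. Choose a frame $\hat W$ and real coefficients so that the tensors $\hat T_\ell=\sum_{i\le m}\hat b_{i\ell}\hat w_i^{\otimes\ell}$ minimize the largest discrepancy from these estimates. The truth is feasible, so $\epsilon:=\max_\ell\|\hat T_\ell-T_\ell\|\le4\epsilon_0$.

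Contracting $\hat T_\ell-T_\ell$ with $\ell-1$ copies of $w_k$ and applying $\Pi^\perp$ gives the first bound. For the second, we may assume $|b_{k\ell}|>2\epsilon$. Contracting with $\ell-2$ copies of $w_k$ gives $\|M-b_{k\ell}w_kw_k^\top\|\le\epsilon$, with $M$ of the form $\sum_i\mu_i\hat w_i\hat w_i^\top$. Some $i$ therefore has $|\mu_i|\ge|b_{k\ell}|/2$. Apply the difference to $\hat w_i$ and project orthogonally to $w_k$. This gives $|\mu_i|(1-\ip{\hat w_i}{w_k}^2)^{1/2}\le\epsilon$.
\end{proof}

Lemma~\ref{lem:pilot} proves the prediction bound in (b). Since $\Phi(\nu(s))\le s\nu(s)+\tau(s)\le2s\nu(s)$, using the pilot in Lemma~\ref{lem:frame} gives
\begin{equation}\label{eq:eps}
\E\epsilon^2\le C(\nu(c\alpha)+e^{-cn}).
\end{equation}
Taking $\ell=\ell_k$ completes (b). If $\Delta\ge1/L$, the choice $\tilde f=0$ gives $\E\epsilon^2\le C\Delta/\alpha$ under (H1) alone. Together with (a), this proves (c).

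\subsection{Thresholds and rates}

\paragraph{Part (d).} Let $\alpha^*=(\Delta+\Phi(a_k^2))/a_k^2=k+(\Delta+\tau(k))/a_k^2$. For all $s$ we have $\tau(s)\ge\Phi(a_k^2)-sa_k^2$. So $\alpha\le c\alpha^*$ implies $\Delta_{\rm eff}\ge a_k^2\alpha^*/2$, and \eqref{eq:half} applies when $c$ is small. Conversely, let $\alpha\ge C'\alpha^*$ with $C'$ large. Then $c\alpha\ge k$, so $\nu(c\alpha)/a_k^2\le1/(cC')$. Also $e^{-cn}/a_k^2\le e^{-(cC'-2L)kd}$. Hence (b) gives $\mse_k\le1/2$.

\paragraph{Corollary~\ref{cor:rates}.} Summing the feature bounds and using $m\le n$ shows that $\mathrm{MSE}$ obeys the same bounds as $\cR$. For $\gamma>1/2$ and bounded $t$, we have $\Phi(t)\asymp\min\{t^{1-1/(2\gamma)},mt\}$. Also $\tau(s)\le Cs^{1-2\gamma}$, with a matching lower bound for $1\le s\le m/2$. For $\gamma<1/2$, every $a_k^2\ge c/m$. So $\Phi(t)\asymp\min\{1,mt\}$, and $\tau(s)\asymp1$ for $s\le m/2$. In both cases $\tau(s)=0$ for $s\ge m$. Substitution in (a), (b) and (d) gives the statement.

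\paragraph{Proposition~\ref{prop:quad}.} Repeat the derivation of \eqref{eq:vt} with $j=k$, $I=\{k+1,\dots,k+6\}$, $p=6$, and the first construction in Lemma~\ref{lem:score}. Now $\partial_{kl}y_i=\sqrt2(a_k-a_l)z_{ik}z_{il}$, so we may take $\lambda_k=Cnk^{-2\gamma-2}$. This bounds $\mse_k$. Summing $a_k^2\mse_k$ over $n^{1/(2\gamma+2)}\le k\le2n^{1/(2\gamma+2)}$ bounds $\mathrm{MSE}$. The order of $\cR$ follows from Theorem~\ref{thm:main}(a,b). \qed

\section{Proof of Theorem~\ref{thm:mmse}}

\paragraph{Lower bounds.} Let $\hat w\hat w^\top$ be a rank-one orthogonal projector nearest to $\E[w_kw_k^\top\mid\cD]$. Its distance to $w_kw_k^\top$ is at most twice that of the posterior mean. Completing $\hat w$ to a frame gives $\mse_k\le2\,\mmse_k$. All lower bounds now follow from Theorem~\ref{thm:main}(a), since links of degree two satisfy (H4) after enlarging $L$.

\paragraph{Identifying the indices.} Fix $k$ and write $\ell_*=\ell_k$. Take $\hat W\in\R^{d\times m}$ and $\epsilon$ from Lemma~\ref{lem:frame}, with $\tilde f=0$ for (a) and the pilot for (b). Reserve a constant fraction of the data. Put $q_j=\hat W^\top w_j$. If $\epsilon\le|b_{k\ell_*}|/2$, then $(q_j)_{j\le m}$ belongs to the compact set
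\[
\mathcal Q=\Big\{(q_j):\ \sum_jq_jq_j^\top\preceq I_m,\quad |q_j|^2\ge\tfrac34\text{ whenever }|b_{j\ell_*}|\ge|b_{k\ell_*}|\Big\}.
\]
By distinguishability, there is $D'\ge D$ such that, for $j\ne k$ and either sign, $(\pm1)^\ell b_{j\ell}\ne b_{k\ell}$ for some $2\le\ell\le D'$. For $u\in\R^m$, $r\ge1$ and degrees $i_1,\dots,i_r\in[2,D']$, consider the moments
\begin{equation}\label{eq:mom}
\sum_j\Big(\prod_{t=1}^rb_{ji_t}\ip{q_j}{u}^{i_t-2}\Big)q_jq_j^\top .
\end{equation}
We claim that on $\mathcal Q$ they determine $q_kq_k^\top$.

Let $(q_j),(q_j')\in\mathcal Q$ have the same moments. Define polynomial maps $P_j(u)=(b_{j\ell}\ip{q_j}{u}^{\ell-2})_{2\le\ell\le D'}$, and likewise $P_j'$. Note that $P_k\ne0$. Choose $u$ at which the distinct maps among $0,P_j,P_j'$ take distinct values. Some polynomial equals $1$ at $P_k(u)$ and $0$ at the other values. The corresponding combination of moments gives
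\begin{equation}\label{eq:groups}
\sum_{j:P_j=P_k}q_jq_j^\top=\sum_{j:P_j'=P_k}q_j'q_j'^\top .
\end{equation}

Suppose $P_j=P_k$ for some $j\ne k$. If $b_{k\ell}\ne0$ for some $3\le\ell\le D'$, then $q_j$ is parallel to $q_k$, so $|q_j|^2\le1-|q_k|^2\le1/4$. The entry $\ell_*$ then forces $|b_{j\ell_*}|\ge|b_{k\ell_*}|$, contrary to the definition of $\mathcal Q$. Otherwise $\ell_*=2$ and $b_{j2}=b_{k2}$. Then $q_j\ne0$, so $b_{j\ell}=0$ for $3\le\ell\le D'$, contrary to the choice of $D'$. The left side of \eqref{eq:groups} is therefore $q_kq_k^\top$.

Every $j$ on the right now has $|q_j'|\le|q_k|$, hence $|b_{j\ell_*}|\ge|b_{k\ell_*}|$, hence $|q_j'|^2\ge3/4$. Taking traces, there is exactly one such $j$, and $q_j'=\pm q_k$. Then $P_j'=P_k$ and the choice of $D'$ force $j=k$. This proves the claim.

\paragraph{Estimating the moments.} We use products over disjoint samples, an idea also used in \cite{KV}. Condition on $W$ and $\hat W$. The moment \eqref{eq:mom} equals $\hat W^\top A_1\cdots A_r\hat W$, where $A_t$ is $T_{i_t}$ contracted with $i_t-2$ copies of $\hat Wu$. Form $\hat A_t$ in the same way from the empirical means of $y\mathcal H_{i_t}(x)$ on $r$ disjoint batches of the reserved data. By polarization and H\"older's inequality,
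\[
\E\ip{v}{(\hat A_t-A_t)v'}^2\le C'|v|^2|v'|^2/n,\qquad\text{and so}\qquad\E|\hat A_tv'|^2\le C'(1+d/n)|v'|^2,
\]
with $C'$ independent of $d$. Write
\[
\hat A_1\cdots\hat A_r-A_1\cdots A_r=\sum_tA_1\cdots A_{t-1}(\hat A_t-A_t)\hat A_{t+1}\cdots\hat A_r .
\]
By independence, each entry of \eqref{eq:mom} is estimated with mean squared error $O(1/n)$.

Fix $\eta>0$. By the claim and compactness, finitely many moments, known to a fixed positive accuracy, determine $q_kq_k^\top$ on $\mathcal Q$ to within $\eta$. Fit $(\hat q_j)\in\mathcal Q$ to their estimates, and output $\hat W\hat q_k\hat q_k^\top\hat W^\top$. Its squared error is always at most $2$, and
\[
\|\hat Wq_kq_k^\top\hat W^\top-w_kw_k^\top\|_F^2=1-|q_k|^4\le2\epsilon^2/b_{k\ell_*}^2 .
\]
Bound $\Pb(\epsilon>|b_{k\ell_*}|/2)$ by Markov's inequality, and let $d\to\infty$ and then $\eta\to0$. We get $\limsup\mmse_k\le C\limsup\E\epsilon^2/a_k^2$. The bounds on $\E\epsilon^2$ in and after \eqref{eq:eps} now give both upper bounds on $\mmse_k$.

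\paragraph{Prediction.} We use the following standard fact, close to \cite[Appendix B]{DKLM}.

\begin{lemma}\label{lem:reg}
Fix $m$, $r$, $\Delta$, the $a_k$, the links and $\eta>0$. There is a finite partition of $\R^r$ into boxes with the following property. For all $d$, all $W$ and all frames $V\in\R^{d\times r}$, cell averaging of $y$ against $V^\top x$ on $N$ fresh samples gives $\hat f$ with
\[
\|\hat f-\E[f_\star\mid V^\top x]\|_4\le\eta+Z,\qquad \E Z^2=O(1/N),
\]
uniformly in $d$, $W$ and $V$.
\end{lemma}

\begin{proof}
As a function on $\R^r$, the conditional expectation depends only on the contraction $Q=V^\top W$. It is continuous in $Q$ with values in $L^4$. Indeed, this is clear for polynomial links, these are dense in $L^4$, and conditional expectation contracts $L^4$. The possible functions thus form a compact set. Conditional expectations along refining finite partitions that generate the Borel sets converge uniformly on it. For a fixed partition, the empirical cell means, set to zero on empty cells, have mean squared error $O(1/N)$.
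\end{proof}

Let $v=\sum_kb_{k1}w_k$, and let $\hat v$ be the empirical mean of $yx$ on a constant fraction of the data. For $\Delta\ge1/L$ we have $\E|\hat v-v|^2\le C\Delta/\alpha$. Let $\Pi$ project onto the span of $\hat W$ and $\hat v$. The Gaussian Poincar\'e inequality, applied conditionally on $\Pi x$, gives
\[
\|f_\star-\E[f_\star\mid\Pi x]\|_2^2\le\E_x|\Pi^\perp\nabla f_\star|^2\le|\Pi^\perp v|^2+L^2\sum_ka_k^2|\Pi^\perp w_k|^2 .
\]
By Lemma~\ref{lem:frame} and $\Phi(t)\ge\min\{1,t\}$, the right side has mean at most $C\Phi(\Delta/\alpha)$. Lemma~\ref{lem:reg} completes the proof of (a). \qed

\section{Proof of Theorem~\ref{thm:alg}}

We show by induction that $\|y-f_{t-1}\|_4\le\sigma_t$ with probability tending to one. For $t=1$ this holds when $B$ is large. Condition on $W$ and the earlier rounds, and put $r=y-f_{t-1}(x)$ and $M=\sigma_t\sqrt{s_t}$.

For a unit vector $u$, let $X=[r]_M\,h_2(\ip ux)$. Since $|r-[r]_M|\le r^2/M$, clipping changes the mean by at most $\sigma_t^2/M=\sigma_t/\sqrt{s_t}$. For integers $q\ge2$,
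\[
\E|X|^q\le M^{q-2}\sigma_t^2\|h_2\|_{2q}^q\le M^{q-2}\sigma_t^2(Cq)^q .
\]
Apply Bernstein's inequality and a union bound over a $1/4$-net of the sphere. For an absolute constant $C_2$, with probability at least $1-e^{-d}$,
\[
\|\hat S_t-T_2\|\le\epsilon_t:=C_2\sigma_t/\sqrt{s_t}.
\]
As $T_2$ has rank $m$, at most $m$ eigenvalues of $\hat S_t$ then exceed $\epsilon_t$ in modulus. With $\Pi=V_tV_t^\top$, we get $|b_{k2}||\Pi^\perp w_k|=|\Pi^\perp T_2w_k|\le2\epsilon_t$.

The links are even, so $\bar g_k=g_k$. Apply \eqref{eq:lip} to the frames $(w_k,0)$ and $(\Pi w_k,\Pi^\perp w_k)$ in $\R^{2d}$. By Jensen's inequality,
\[
\|f_\star-\E[f_\star\mid\Pi x]\|_4^2\le C\sum_ka_k^2|\Pi^\perp w_k|^2\le C\Phi(\sigma_t^2/s_t).
\]
By Lemma~\ref{lem:reg}, $\|f_\star-f_t\|_4^2$ obeys the same bound with probability tending to one.

Let $\beta=1-1/(2\gamma)$ and $\delta_t=\Delta+s_t^{1-2\gamma}$. We have $\Phi(u)\le Cu^\beta$, and $(\delta_t/s_t)^\beta\le\delta_t$ because $\delta_t\ge s_t^{1-2\gamma}$. Hence
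\[
\|y-f_t\|_4^2\le C(1+B^\beta)\delta_t\le C2^{2\gamma-1}(1+B^\beta)\delta_{t+1}\le\sigma_{t+1}^2
\]
for $B$ large, since $\beta<1$. This closes the induction. Finally $s_T\asymp\alpha$, so $\sigma_T^2/s_T\le C(\Delta/\alpha+\alpha^{-2\gamma})$. \qed

\section{Unlearned features act as noise: proof of Proposition~\ref{prop:fields}}\label{app:fields}

We use two published matrix inequalities.
\begin{itemize}
\item[(M1)] \cite[Section 5]{Tropp} If $0\preceq X_i\preceq I_R$ are independent and $\mu=\|\sum_i\E X_i\|$, then $\Pb(\|\sum_iX_i\|\ge t)\le R(e\mu/t)^t$ for $t\ge e\mu$.
\item[(M2)] \cite[Corollary 2.2 and Lemma 2.5]{BBvH} Let $Z$ have centered jointly Gaussian entries and both dimensions at most $N$. Let $\sigma(Z)^2=\max\{\|\E ZZ^\top\|,\|\E Z^\top Z\|\}$, and let $v(Z)^2$ be the norm of the covariance matrix of its entries. Then $\E\|Z\|\le C(\sigma(Z)+v(Z)\log^{3/2}N)$.
\end{itemize}

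Let $K=\lceil C_0\alpha\rceil$. Since $\tau(C_0\alpha)>0$, we have $C_0\le K\le m\le d/2$ and $n\le Kd/C_0$. In particular, $K$ and $d$ are large when $C_0$ is. The constants below do not depend on $C_0$ once it is large enough.

\paragraph{The Jacobian.} Group the elements of $A$, in increasing order, into pairs $(k_r,k_r')$ for $r\le R=\lfloor(m-1)/2\rfloor$. Then $k_r<k_r'\le2r+1$. Put
\[
\tilde a_k=\min\{a_k,a_K\},\qquad s^2=\sum_{r\le R}\tilde a_{2r+1}^2,\qquad \beta_r=\tilde a_{2r+1}/s .
\]
Monotonicity gives $2s^2\ge\sum_{k\ge3}\tilde a_k^2=(K-2)a_K^2+\tau(K)$. Hence
\begin{equation}\label{eq:beta}
s^2\ge\tau(C_0\alpha)/4,\qquad \sum_r\beta_r^2=1,\qquad \beta_r^2\le4/K .
\end{equation}
Choose unit vectors $(\omega_r,\omega_r')$ with $\omega_rc_{k_r1}+\omega_r'c_{k_r'1}=0$. For $z\in\R^d$ and $q\in I'$, define
\[
\eta_r(z)=\omega_rg_{k_r}'(z_{k_r})+\omega_r'g_{k_r'}'(z_{k_r'}),\qquad
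\Gamma_{rq}=\beta_r\Big(\frac{\omega_r}{a_{k_r}}\partial_{k_rq}+\frac{\omega_r'}{a_{k_r'}}\partial_{k_r'q}\Big).
\]
For Gaussian $z$ the $\eta_r$ are independent and centered. The coefficient vectors of the fields $\Gamma_{rq}$ have disjoint supports and norms at most $1/s$.

Let $\phi(z)=(\beta_r\eta_r(z))_{r\le R}$, $G(z)=(z_q)_{q\in I'}$ and $z_i=(z_{ik})_{k\le d}$. The $n\times Rp$ matrix $J=(\Gamma_{rq}y_i)$ has rows $J_i=\phi(z_i)\otimes G(z_i)$. The fields $\cU_i$ will come from its right inverse.

\paragraph{Step 1: negative moments.} By (H4), $\Pb(|\eta_r|\le u)\le2Lu^{1/L}$. So for some $\kappa=\kappa(L)>0$ and all $t>0$,
\[
\E e^{-t\eta_r^2}\le\min\{Ct^{-1/(2L)},(1+e^{-ct})/2\}\le(1+t)^{-\kappa}.
\]
Concavity of the logarithm and \eqref{eq:beta} give $\E e^{-t|\phi|^2}\le(1+4t/K)^{-\kappa K/4}$, which decreases in $K$. Integrating against $t^7/7!$ shows that, for $K$ large,
\begin{equation}\label{eq:neg}
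\E|\phi|^{-16}\le C .
\end{equation}
Set $\rho_i=(|\phi(z_i)|^2+\delta^2)^{1/2}$ and $\theta_i=\phi(z_i)/\rho_i$. Choose $\delta>0$ so small that $\Pb(\min_i|\theta_i|^2<0.9)\le e^{-d}$. Let $\varrho=\mathrm{diag}(\rho_i)$ and $H=\varrho^{-1}J$, and let $\Theta$ be the matrix with rows $\theta_i$.

\paragraph{Step 2: the least singular value.} Write $s_n(H)=\lambda_{\min}(HH^\top)^{1/2}$. We show that
\begin{equation}\label{eq:smin}
\Pb\big(s_n(H)\le\sqrt p/2\big)\le Ce^{-cd}.
\end{equation}
For unit $v$, equations \eqref{eq:burk}, \eqref{eq:beta} and \eqref{eq:neg} give
\[
\E\ip{\theta_i}{v}^2\le\|\ip\phi v\|_4^2\,\big\||\phi|^{-1}\big\|_4^2\le C/K .
\]
Fix a small absolute constant $\epsilon>0$. Since $n/K\le d/C_0$, for large $C_0$ the bound (M1) gives $\|\Theta\|^2\le\epsilon p$ except with probability $d\,2^{-\epsilon p}$. Condition on such a $\Theta$ with $\min_i|\theta_i|^2\ge0.9$. Then $H$ is a Gaussian matrix with
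\[
\E HH^\top=p\,\mathrm{diag}(|\theta_i|^2),\qquad \E H^\top H=\Theta^\top\Theta\otimes I_p,\qquad v(H)\le1 .
\]
Both of its dimensions are at most $d^2$, so $\E\|H\|\le C\sqrt p$ by (M2).

Let $H'$ be a conditionally independent copy, with rows $\theta_i\otimes G_i'$. Passing to $(H\pm H')/\sqrt2$ shows that $HH^\top-H'H'^\top$ has the law of $HH'^\top+H'H^\top$. So $\E\|HH^\top-\E HH^\top\|\le2\E\|Z\|$, where $Z=HH'^\top$. Given $H'$, we have $v(Z)\le\|H'\|$ and $\|\E Z^\top Z\|\le\|\Theta\|^2\|H'\|^2$. The matrix $\E ZZ^\top$ is diagonal, with entries
\[
\sum_{i'}\ip{\theta_i}{\theta_{i'}}^2|G_{i'}'|^2\le\|\Theta\|^2\max_{i'}|G_{i'}'|^2 .
\]
Since $\E\max_{i'}|G_{i'}'|\le C\sqrt p$, a second use of (M2) yields
\[
\E\|HH^\top-\E HH^\top\|\le C\sqrt p\,\big(\sqrt{\epsilon p}+\log^{3/2}d\big)\le p/20 .
\]
Thus $s_n(H)^2\ge0.8p$ with conditional probability at least $1/2$. As $s_n(H)$ is a $1$-Lipschitz function of the Gaussian entries, Gaussian concentration proves \eqref{eq:smin}.

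Let $\chi$ be the continuous piecewise linear function of $s_n(H)$ that is $0$ below $\sqrt p/4$ and $1$ above $\sqrt p/2$. Where $\chi>0$, put $B=H^\top(HH^\top)^{-1}$ and $J^+=B\varrho^{-1}$. There $JJ^+=I_n$ and $\|B\|\le4/\sqrt p$. Define
\[
\cU_i=\chi\sum_{r,q}(J^+)_{(r,q),i}\,\Gamma_{rq},
\]
extended by zero. The coefficients are locally Lipschitz and depend only on coordinates in $A\cup I'$. Also $\cU_iy_{i'}=\chi\delta_{ii'}$, and $\E\chi\ge0.99$ by \eqref{eq:smin}. It remains to bound the divergences.

\paragraph{Step 3: a divergence inequality.} Let $\mu,\mu'$ range over the pairs $k<l$ in $[d]$, and write $|\partial u|^2=\sum_{\mu,\mu'}(\partial_{\mu'}u_\mu)^2$. For smooth coefficients, two integrations by parts give
\[
\E\Big(\sum_\mu\partial_\mu u_\mu\Big)^2=\sum_{\mu,\mu'}\E[\partial_{\mu'}u_\mu\,\partial_\mu u_{\mu'}]-\sum_{\mu,\mu'}\E\big[u_\mu\,[\partial_\mu,\partial_{\mu'}]u_{\mu'}\big].
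\]
The commutator vanishes unless $\mu$ and $\mu'$ share exactly one index, and then equals $\pm\partial_{\mu\triangle\mu'}$. Each $\mu$ has at most $2d$ such partners, and $(\mu,\mu')\mapsto(\mu\triangle\mu',\mu')$ is injective. By Cauchy--Schwarz, the right side is at most
\[
\E\big[|\partial u|^2+\sqrt{2d}\,|u||\partial u|\big]\le\E\big[d|u|^2+2|\partial u|^2\big].
\]
Mollification extends this to Lipschitz coefficients. Consequently,
\begin{equation}\label{eq:three}
s^2\sum_i\E(\dv\cU_i)^2\le\E\Big[\mathbf 1_{\chi>0}\Big(d\|J^+\|_F^2+4\|J^+\|_F^2\sum_\mu(\partial_\mu\chi)^2+4\sum_\mu\|\partial_\mu J^+\|_F^2\Big)\Big].
\end{equation}

We have $\|J^+\|_F^2\le(16/p)\sum_i\rho_i^{-2}$, so the first term is at most $Cn$ by \eqref{eq:neg}. The second vanishes almost everywhere outside the event in \eqref{eq:smin}, and $(\partial_\mu\chi)^2\le(16/p)\|\partial_\mu H\|_F^2$. The map $\phi(z_i)\mapsto\theta_i$ has derivative of norm at most $1/\rho_i$. By (H4), \eqref{eq:neg} and $n\le d^2$, the integrand of the second term therefore has $L^2$ norm at most $Cd^C$. Its expectation is at most $Cd^Ce^{-cd}\le C$.

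\paragraph{Step 4: the derivative of the inverse.} Put $E_\mu=\varrho^{-1}\partial_\mu J$. Differentiating $J^+=J^\top(JJ^\top)^{-1}$ gives
\[
\partial_\mu J^+=\big(-BE_\mu B+(I-BH)E_\mu^\top B^\top B\big)\varrho^{-1}.
\]
Here $I-BH$ is an orthogonal projector. Let $M_1=\sum_\mu E_\mu^\top E_\mu$ and $M_2=\sum_\mu E_\mu E_\mu^\top$. By Cauchy--Schwarz for the trace,
\begin{equation}\label{eq:der}
\sum_\mu\|\partial_\mu J^+\|_F^2\le2\|B\|^4\,\|\varrho^{-2}\|_F\,\big(\|M_1\|_F+\|M_2\|_F\big).
\end{equation}
Let $Y_i$ be the matrix with rows $\partial_\mu J_i$, indexed by $\mu$. Then
\begin{equation}\label{eq:M}
\|M_1\|_F^2=\sum_{i,i'}\frac{\|Y_iY_{i'}^\top\|_F^2}{\rho_i^2\rho_{i'}^2},\qquad
\|M_2\|_F^2=\sum_{i,i'}\frac{(\tr Y_iY_{i'}^\top)^2}{\rho_i^2\rho_{i'}^2}.
\end{equation}
Let $N(z)$ be the $Rp\times d$ Euclidean Jacobian of $\phi\otimes G$, and let $\Lambda(z)v=(z_lv_k-z_kv_l)_{k<l}$. Then
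\[
Y_i=\Lambda(z_i)N(z_i)^\top,\qquad \|\Lambda(z)\|\le|z|,\qquad \Lambda(z')^\top\Lambda(z)=\ip z{z'}I_d-zz'^\top .
\]

Write $X=O(t)$ if $\|X\|_q\le C_qt$ for every finite $q$. Take independent Gaussian $z,z'$, and mark quantities evaluated at $z'$ by a prime. The gradients $\nabla\phi_r$ are supported on disjoint pairs of coordinates. By (H4), $\phi_r$ and $|\nabla\phi_r|$ are $O(\beta_r)$. Also $Nz'=(\nabla\phi\,z')\otimes G+\phi\otimes G'$. Hence
\[
\|N\|_F=O(\sqrt d),\qquad |Nz'|=O(\sqrt d).
\]
The matrix $N^\top N'$ has four non-zero blocks:
\[
\ip G{G'}\sum_r\nabla\phi_r\nabla\phi_r'^\top,\qquad
\Big(\sum_r\phi_r'\nabla\phi_r\Big)G^\top,\qquad
G'\Big(\sum_r\phi_r\nabla\phi_r'\Big)^\top,\qquad
\ip\phi{\phi'}I_p .
\]
Since $\sum_r\beta_r^4\le4/K$, each has Frobenius norm $O(\sqrt{d/K})$. For the first three, this follows from the disjoint supports and from $\ip G{G'},|G|=O(\sqrt d)$. For the last, it follows from $\E\phi=0$ and \eqref{eq:burk}. Therefore $|\tr N^\top N'|\le\sqrt d\,\|N^\top N'\|_F=O(d/\sqrt K)$. As $K\le d$, we obtain
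\begin{align*}
\|YY'^\top\|_F&\le|z||z'|\,\|N^\top N'\|_F=O(d^{3/2}/\sqrt K),\\
\tr YY'^\top&=\ip z{z'}\tr N^\top N'-\ip{Nz'}{N'z}=O(d^{3/2}/\sqrt K).
\end{align*}
These bounds cover the terms $i\ne i'$ in \eqref{eq:M}. For $i=i'$, both quantities are at most $\|Y_i\|_F^2=O(d^2)$. H\"older's inequality and \eqref{eq:neg} now give
\[
\E\|M_1\|_F^2+\E\|M_2\|_F^2\le C(nd^4+n^2d^3/K)\le Cnd^4,\qquad \E\|\varrho^{-2}\|_F^2\le Cn .
\]
By \eqref{eq:der} and Cauchy--Schwarz, the third term of \eqref{eq:three} is at most $Cp^{-2}\sqrt n\,\sqrt{nd^4}\le Cn$. Together with \eqref{eq:beta}, this gives
\[
\sum_i\E(\dv\cU_i)^2\le\frac{Cn}{s^2}\le\frac{4Cn}{\tau(C_0\alpha)},
\]
which proves the proposition. \qed

\end{document}
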